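# Global Convergence of Newton Additive and Multiplicative Schwarz Methods under a Comparison Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnal, Migallón, Penadés, and Szyld proved that Newton's method with additive, multiplicative, or restricted Schwarz inner iterations converges locally when the Jacobian is a nonsingular $M$-matrix. That theorem is extended here to a semilocal and global one. The hypothesis compares the linearizations of the map on opposite faces of a box with a fixed nonsingular $M$-matrix. If it holds on all boxes, the methods converge from every initial vector, for any overlap and any numbers of inner steps, without a line search. For $Ax+\varphi(x)=b$ with a nondecreasing diagonal map $\varphi$, the result is sharp. With exact local solvers, the methods converge globally for all $b$ and all $H$-matrices $A$ with positive diagonal if and only if no secant slope of a component of $\varphi$ exceeds the sum of the slopes at its endpoints. For exact local solvers, a global rate is also given in terms of the linear Schwarz contraction factor. This rate is mesh independent for a model semilinear problem with fixed geometric overlap.

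**Key words.** Nonlinear systems. Newton's method. Schwarz methods. Global convergence. $M$-matrices. $H$-matrices.

**AMS subject classifications.** 65H10, 65N55, 65F10

## 1. Introduction and Preliminaries

Consider a system of nonlinear equations

$$F(x)=0,\qquad F:D\subseteq\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

Let $J(s)$ be the Jacobian $F'(s)$, or a substitute such as a matrix of subgradients, and write

$$L(s;y)=F(s)+J(s)(y-s).$$

Newton's method takes as $x^{(\ell+1)}$ the solution $z$ of the linear system

$$L(x^{(\ell)};z)=0. \tag{1.2}$$

A Newton Schwarz method takes instead the result of $m_\ell\ge1$ Schwarz sweeps for (1.2), started at $z=x^{(\ell)}$. The sweeps may be damped additive (AS), restricted additive (RAS), multiplicative (MS), or restricted multiplicative (RMS); see section 2. Arnal, Migallón, Penadés, and Szyld [2] analyzed these methods for symmetric positive definite and for $M$-matrix Jacobians. In the second case their main result reads as follows.

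**Theorem 1.1.** [2, Theorems 3.3, 3.5, and 5.2] *Let $F(x^*)=0$. Let $J=F'$ be a nonsingular $M$-matrix near $x^*$ and be Lipschitz continuous at $x^*$. Suppose that $m_\ell\le m+\sum_{i<\ell}m_i$ for some $m$ and all $\ell$. For AS, suppose that the damping factor is below the reciprocal of the number of colors of the decomposition. Then there are a norm and a constant $c<1$ such that, for $x^{(0)}$ close enough to $x^*$,*

$$\|x^{(\ell+1)}-x^*\|\le c^{m_\ell}\|x^{(\ell)}-x^*\|. \tag{1.3}$$

The theorem does not say how close $x^{(0)}$ must be. Some restriction is needed, even if $F$ is convex and $F'(x)$ is a nonsingular $M$-matrix everywhere (Example 5.2).

Nonlocal results are known for related iterations. Under convexity and sign hypotheses, Ortega and Rheinboldt [17, Chapter 13] and Moré [15] give monotone and global convergence theorems for Newton and Newton–Gauss–Seidel methods. Armijo, Bello-Cruz, and Haeser [1] treat one Jacobi or Gauss–Seidel inner step for $Ax+\max(x,0)=b$ under strengthened dominance conditions. For one equation, Kahan [11], [12] and Thorlund-Petersen [19] characterized global convergence of Newton's method beyond the convex case. Other global results concern different algorithms, such as monotone Schwarz iterations built on sub- and supersolutions [10], Schwarz methods with nonlinear local solves [18], and interval methods [13]. We know of no earlier theorem giving convergence of the overlapping methods of [2] from arbitrary initial vectors.

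In this paper we prove such a theorem, with no change to the algorithms. Under condition (C) below, Theorem 3.4 gives an explicit test on $x^{(0)}$, a componentwise error bound, and global convergence when $D=\mathbb R^n$. It needs neither differentiability nor convexity, and the $m_\ell$ are arbitrary. Theorem 3.5 gives a rate that reflects the decomposition.

In section 4 we show that (C) holds locally under the hypotheses of Theorem 1.1. It holds globally for a class of maps that mixes convex and concave components. For almost linear systems it yields a necessary and sufficient condition on the nonlinearity (Theorem 4.4). Section 5 contains examples, and explains why positive definiteness cannot replace our matrix hypothesis.

We now fix notation; for the matrix facts see [4]. Inequalities and absolute values are componentwise. A matrix $M$ with nonpositive off-diagonal entries is a nonsingular $M$-matrix if and only if $M\omega>0$ for some $\omega>0$. In that case $M^{-1}\ge O$, both $M$ and $M^{-1}$ have positive diagonals, and the principal submatrices of $M$ are nonsingular $M$-matrices. Hence the following *comparison principle* holds: if $(Mu)_i\ge0$ on a set of indices and $u_i\ge0$ off that set, then $u\ge0$.

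The comparison matrix $\langle A\rangle$ has diagonal entries $|A_{ii}|$ and off-diagonal entries $-|A_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. We write $\|v\|_\omega=\max_i|v_i|/\omega_i$, and use the same symbol for the induced matrix norm.

A *box* is a set $X=[\alpha,\beta]=\{x:\alpha\le x\le\beta\}$ with $\alpha\le\beta$. Its width is $h(X)=\beta-\alpha$. Throughout, $D$ is $\mathbb R^n$ or a box with nonempty interior, and $J$ is bounded on bounded subsets of $D$. Our hypothesis is the following.

**(C)** *There is a nonsingular $M$-matrix $B$ such that, for every box $X=[\alpha,\beta]\subseteq D$, every index $i$, and all $s,t,y,z\in X$ with $y_i=\beta_i$ and $z_i=\alpha_i$,*

$$L_i(s;y)-L_i(t;z)\ge\big(B(\beta-\alpha)\big)_i. \tag{1.4}$$

For $F(x)=Ax-b$ and $J=A$, this says that $A$ is an $H_+$-matrix, and one can take $B=\langle A\rangle$.

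## 2. Additive and Multiplicative Schwarz Methods

We describe the four methods in a common form, for a linear system $Az=b$ with an $H_+$-matrix $A$. For the linear convergence theory see [3], [6], [8], [9], [16].

Let $S_{1,0},\dots,S_{p,0}$ be disjoint sets with union $\{1,\dots,n\}$, and let $S_k\supseteq S_{k,0}$ be nonempty index sets. Let $q$ be the largest number of sets $S_k$ sharing an index. This number does not exceed the number of colors used in [2]. Let $R_k$ be the restriction to $S_k$, and put $A_k=R_kAR_k^T$. Denote by $\Pi_k$ and $\Pi_{k,0}$ the diagonal projections onto the coordinates in $S_k$ and $S_{k,0}$.

The $k$th *local correction* of a vector $z$ is

$$y^k(z)=z+R_k^TA_k^{-1}R_k(b-Az). \tag{2.1}$$

A *stage* is a map

$$z\mapsto\Big(I-\sum_kE_k\Big)z+\sum_kE_k\,y^k(z), \tag{2.2}$$

where each $E_k\ge O$ is diagonal and vanishes outside $S_k$, and $\sum_kE_k\le I$. A *sweep* consists of the following stages.

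- AS: one stage, with $E_k=\theta\Pi_k$ and $0<\theta\le1/q$.
- RAS: one stage, with $E_k=\Pi_{k,0}$.
- MS: $p$ stages, the $k$th having $E_k=\Pi_k$ and all other weights zero.
- RMS: as for MS, with $\Pi_{k,0}$ in place of $\Pi_k$.

For the last three methods we set $\theta=1$. In every case, each index $i$ has a stage in which $\sum_k(E_k)_{ii}\ge\theta$. For AS and MS, a coarse set of nodes as in [2] is covered by counting it among the $S_k$, with $S_{k,0}=\emptyset$.

When $A$ is a nonsingular $M$-matrix we also allow *inexact local solvers*. Then $A_k^{-1}$ in (2.1) is replaced by a nonsingular matrix $C_k$ with

$$C_k\ge O,\qquad I-C_kA_k\ge O,\qquad (C_k)_{ii}\ge\varepsilon>0\ \text{ for all } i. \tag{2.3}$$

The first two conditions are those of [2, Theorem 3.4], and they imply the third for some $\varepsilon$. To see this, take $v>0$ with $A_kv>0$. Then $(I-C_kA_k)v<v$, so $0<(C_kA_k)_{ii}\le(C_k)_{ii}(A_k)_{ii}$.

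### 2.1. Schwarz Iterations on Boxes

To handle off-diagonal entries of both signs we use the doubling device of Collatz and Schröder [7]. Let $A_+$ consist of the positive off-diagonal entries of $A$, with zeros elsewhere, and put

$$A^\sharp=\begin{pmatrix}A-A_+&-A_+\\-A_+&A-A_+\end{pmatrix}.$$

Since $A-2A_+=\langle A\rangle$, we have $A^\sharp(v,v)=(\langle A\rangle v,\langle A\rangle v)$. Thus $A^\sharp$ is a nonsingular $M$-matrix. Moreover, the two halves of $A^\sharp(u,v)$ add up to $\langle A\rangle(u+v)$. We write $S_k^\sharp=\{i,\,n+i:i\in S_k\}$.

For a box $X=[\alpha,\beta]$, put $d(y)=(\beta-y,\;y-\alpha)\in\mathbb R^{2n}$. Then $y\in X$ if and only if $d(y)\ge0$. We call $\mu=(\mu^+,\mu^-)\in\mathbb R^{2n}$ a *margin* of $Az=b$ on $X$ if, for every $i$ and every $v\in X$,

$$(Av-b)_i\ge\mu_i^+\ \text{ when } v_i=\beta_i,\qquad (b-Av)_i\ge\mu_i^-\ \text{ when } v_i=\alpha_i.$$

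**Lemma 2.1.** *Let $\mu$ be a margin on $X$, not necessarily nonnegative. If $y\in\mathbb R^n$ satisfies $(Ay-b)_i=0$, then $A^\sharp d(y)\ge\mu$ holds in rows $i$ and $n+i$.*

*Proof.* Let $v$ be the vertex of $X$ with $v_j=\alpha_j$ if $(A_+)_{ij}>0$, and $v_j=\beta_j$ otherwise. Then $v_i=\beta_i$, and

$$\mu_i^+\le(A(v-y))_i=\big((A-A_+)(\beta-y)-A_+(y-\alpha)\big)_i .$$

This is row $i$. The opposite vertex gives row $n+i$. $\square$

**Lemma 2.2.** *Let $\mu\ge0$ be a margin on $X$. Suppose either that the local solvers are exact and $0<\varepsilon\le1/\max_iA_{ii}$, or that $A$ is a nonsingular $M$-matrix and (2.3) holds. If the Schwarz iteration starts in $X$, then all local corrections and stage results lie in $X$. The result $z$ of one or more sweeps satisfies $d(z)\ge\theta\varepsilon\mu$.*

*Proof.* Let $z\in X$ and $y=y^k(z)$. Outside $S_k^\sharp$ we have $d(y)=d(z)\ge0$. We claim that

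$$d(y)\ge\varepsilon\mu\quad\text{on } S_k^\sharp. \tag{2.4}$$

For an exact solver, Lemma 2.1 gives $A^\sharp d(y)\ge\mu\ge0$ on $S_k^\sharp$. By the comparison principle, $d(y)\ge0$. Dropping the nonpositive off-diagonal terms in these rows gives (2.4).

For an inexact solver,

$$R_k(\beta-y)=(I-C_kA_k)R_k(\beta-z)+C_k\big[-R_kA(I-\Pi_k)\big](\beta-z)+C_kR_k(A\beta-b).$$

The first two terms are nonnegative. The third is at least $C_kR_k\mu^+\ge\varepsilon R_k\mu^+$. The same computation with $y-\alpha$, $z-\alpha$, and $b-A\alpha$ completes the proof of (2.4).

Now fix $j\in\{1,\dots,2n\}$. By (2.2) and (2.4), a stage replaces $d_j$ by a convex combination of its old value and of numbers that are at least $\varepsilon\mu_j$. Hence $d_j$ stays nonnegative. After a stage in which those numbers have total weight at least $\theta$, we have $d_j\ge\theta\varepsilon\mu_j$. Since $\theta\le1$, all later stages preserve this bound. $\square$

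We also need some known facts about the iteration with exact solvers for $Bv=0$, where $B$ is a nonsingular $M$-matrix. Let $\omega>0$ satisfy $B\omega>0$. The local corrections are given by $Q_k=I-R_k^TB_k^{-1}R_kB$, and

$$Q_k\ge O,\qquad R_kBQ_k=O,\qquad Q_k\omega\le\omega. \tag{2.5}$$

The matrix $T_B$ of one sweep is therefore nonnegative. It satisfies

$$\gamma=\|T_B\|_\omega<1, \tag{2.6}$$

as follows from Lemma 2.2 with $X=[-\omega,\omega]$ and $\mu=(B\omega,B\omega)$.

## 3. Newton Additive and Multiplicative Schwarz Methods

In this section we assume (C). A Newton step may increase the error by a large factor, so we do not estimate the error directly. We construct nested boxes that contain the iterates and estimate their widths. The boxes satisfy the sign conditions of Miranda's theorem [14] simultaneously for all linearizations at their own points. Nested boxes are also a standard tool for asynchronous iterations [5]. Here they appear only in the proofs and are never computed.

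**Lemma 3.1.** *For $s\in D$, the matrix $J(s)$ is an $H_+$-matrix with $\langle J(s)\rangle\ge B$. The map $F$ has at most one zero in $D$.*

*Proof.* Apply (1.4) with $t=s$ to a nondegenerate segment in $D$ that contains $s$ and is parallel to the $j$th axis. Row $j$ gives $J_{jj}(s)\ge B_{jj}>0$. In a row $i\ne j$, the endpoints can serve as $y$ and $z$ in either order, so $-|J_{ij}(s)|\ge B_{ij}$.

Let $F(s)=F(t)=0$, and let $X$ be the smallest box containing $s$ and $t$. For each $i$, name the two points so that $s_i\ge t_i$, and take $y=s$ and $z=t$ in (1.4). This gives $B|s-t|\le0$, so $s=t$. $\square$

For a box $X=[\alpha,\beta]\subseteq D$, define $\mu(X)=(\mu^+(X),\mu^-(X))$ by

$$\begin{aligned}\mu_i^+(X)&=\inf\{L_i(s;y): s,y\in X,\ y_i=\beta_i\},\\ \mu_i^-(X)&=\inf\{-L_i(t;z): t,z\in X,\ z_i=\alpha_i\}.\end{aligned}$$

By (C), these numbers are finite and

$$\mu^+(X)+\mu^-(X)\ge Bh(X). \tag{3.1}$$

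For every $s\in X$, the vector $\mu(X)$ is a margin of the system $L(s;z)=0$ on $X$.

Given $x^{(0)}\in D$, put

$$r=B^{-1}|F(x^{(0)})|,\qquad D_0=[x^{(0)}-r,\;x^{(0)}+r]. \tag{3.2}$$

We assume that $D_0\subseteq D$, and set $\Lambda=\sup\{J_{ii}(s):s\in D_0,\ 1\le i\le n\}$.

**Lemma 3.2.** *If $X'=[\alpha',\beta']\subseteq X=[\alpha,\beta]\subseteq D_0$, then*

$$\mu^+(X)\le\mu^+(X')+\Lambda(\beta-\beta'),\qquad \mu^-(X)\le\mu^-(X')+\Lambda(\alpha'-\alpha).$$

*Proof.* Let $s,y\in X'$ with $y_i=\beta_i'$. Raising $y_i$ to $\beta_i$ gives a pair admissible in the definition of $\mu_i^+(X)$. It increases $L_i(s;y)$ by at most $\Lambda(\beta_i-\beta_i')$. Taking the infimum proves the first inequality, and the second is symmetric. $\square$

**Lemma 3.3.** *There is a box $X_0$ with $x^{(0)}\in X_0\subseteq D_0$, $\mu(X_0)\ge0$, and $h(X_0)\le r$.*

*Proof.* Let $f^\pm=\max(\pm F(x^{(0)}),0)$. Consider the family of all boxes $X$ such that

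$$x^{(0)}\in X\subseteq D_0,\qquad \mu^+(X)\le f^+,\qquad \mu^-(X)\le f^-.$$

This family contains $\{x^{(0)}\}$. Let $X_0=[\alpha,\beta]\subseteq D_0$ be the smallest box containing all of its members. Each number $\alpha_i$ or $\beta_i$ is approached arbitrarily closely by the corresponding endpoint of a member. Lemma 3.2 therefore shows that $X_0$ belongs to the family. By (3.1), $Bh(X_0)\le f^++f^-=Br$, so $h(X_0)\le r$.

Suppose that $\mu_i^+(X_0)<0$. Then the nonnegative vector $B(r-h(X_0))$ has a positive $i$th component. Since $(B^{-1})_{ii}>0$, we obtain

$$\beta_i-x_i^{(0)}\le h_i(X_0)<r_i .$$

We can thus increase $\beta_i$ slightly without leaving $D_0$. By Lemma 3.2, $\mu_i^+$ remains negative and no other component of $\mu$ increases. The larger box belongs to the family, which is a contradiction. Hence $\mu^+(X_0)\ge0$. In the same way, $\mu^-(X_0)\ge0$. $\square$

We can now prove the main result.

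**Theorem 3.4.** *Suppose that (C) holds and that the box $D_0$ in (3.2) is contained in $D$. Consider the Newton AS method with $0<\theta\le1/q$, or the Newton RAS, MS, or RMS method, with any positive integers $m_\ell$. Assume one of the following.*

1. *The local solvers are exact. In this case put $\varepsilon=1/\Lambda$.*
2. *For $s\in D_0$, the matrix $J(s)$ has nonpositive off-diagonal entries, and its local solvers satisfy (2.3) with a common constant $\varepsilon$, taken so that $\varepsilon\le1/\Lambda$.*

*Then $F$ has exactly one zero $x^*$ in $D$. The iterates are well defined, remain in $D_0$, and converge to $x^*$. With $\tau=\theta\varepsilon$,*

$$|x^{(\ell)}-x^*|\le(I-\tau B)^\ell B^{-1}|F(x^{(0)})|, \tag{3.3}$$

*where $I-\tau B\ge O$ and $\rho(I-\tau B)<1$. In particular, if $D=\mathbb R^n$, the methods with exact local solvers converge from every initial vector.*

*Proof.* By Lemma 3.1, $\tau B_{ii}\le\tau\Lambda\le1$, so $I-\tau B\ge O$. If $\omega>0$ and $B\omega>0$, then $(I-\tau B)\omega<\omega$. Hence $\rho(I-\tau B)<1$.

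Starting from the box of Lemma 3.3, we construct nested boxes $X_\ell$ with $x^{(\ell)}\in X_\ell$ and $\mu(X_\ell)\ge0$. Given $X_\ell=[\alpha,\beta]$, write $\mu=\mu(X_\ell)$. This is a nonnegative margin of (1.2) on $X_\ell$. By Lemmas 3.1 and 2.2, the next iterate is well defined and

$$x^{(\ell+1)}\in X_{\ell+1}:=[\alpha+\tau\mu^-,\;\beta-\tau\mu^+]\subseteq X_\ell .$$

In particular, $X_{\ell+1}$ is nonempty. Lemma 3.2 gives $\mu(X_{\ell+1})\ge(1-\tau\Lambda)\mu\ge0$, so the construction continues. By (3.1),

$$h(X_{\ell+1})=h(X_\ell)-\tau(\mu^++\mu^-)\le(I-\tau B)h(X_\ell).$$

Thus $h(X_\ell)\le(I-\tau B)^\ell r$. The boxes shrink to a point $x^*$, and (3.3) follows.

Write $X_\ell=[\alpha^{(\ell)},\beta^{(\ell)}]$. Since $x^*\in X_\ell$ and $\mu(X_\ell)\ge0$,

$$L(x^*;\alpha^{(\ell)})\le0\le L(x^*;\beta^{(\ell)}).$$

Letting $\ell\to\infty$ gives $F(x^*)=0$. Uniqueness was shown in Lemma 3.1. $\square$

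### 3.1. A Rate in Terms of the Linear Schwarz Method

The bound (3.3) does not show the benefit of large subdomains or of overlap. To obtain one that does, choose a matrix $\hat A$ such that, for all $s\in D_0$,

$$\hat A_{ii}\ge J_{ii}(s),\qquad \hat A_{ij}\ \text{lies between } 0 \text{ and } J_{ij}(s)\quad(i\ne j). \tag{3.4}$$

The choice $\hat A=\Lambda I$ is always possible. If only the diagonal of $J$ varies, one can keep the off-diagonal part of $J$.

Put $\hat B=\langle\hat A\rangle$. From (3.4) and Lemma 3.1 we have $\hat A^\sharp\ge J(s)^\sharp$ and $\hat B\ge B$, so $\hat A$ is an $H_+$-matrix. Fix $\omega>0$ with $B\omega>0$. The matrix $I-\hat B^{-1}B=\hat B^{-1}(\hat B-B)$ is nonnegative, and $\hat B^{-1}B\omega>0$. Hence

$$\kappa=\|I-\hat B^{-1}B\|_\omega<1 .$$

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.4, with exact local solvers. Let $\gamma$ be as in (2.6), and let $N\ge1$ be an integer with $4\gamma^N\le1-\kappa$. Let $0=\ell_0<\ell_1<\cdots$ satisfy $\sum_{\ell_j\le\ell<\ell_{j+1}}m_\ell\ge N$ for all $j$. Then*

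$$\|x^{(\ell)}-x^*\|_\omega\le\Big(\frac{1+\kappa}{2}\Big)^j\,\|r\|_\omega\qquad\text{for }\ell\ge\ell_j .$$

*Proof.* Let $Y_j$ be the smallest box containing $x^*$ and all vectors that occur in the Newton steps $\ell\ge\ell_j$. These are the iterates $x^{(\ell)}$, the local corrections, and the stage results. By Lemma 2.2 and the preceding proof, $Y_0\subseteq X_0$. It therefore suffices to show that

$$\|h(Y_{j+1})\|_\omega\le(\kappa+2\gamma^N)\,\|h(Y_j)\|_\omega. \tag{3.5}$$

Let $d$, $h$, and $\mu$ refer to $Y_j$; now $\mu$ may have negative components. Put $\lambda=\|h\|_\omega$ and $\hat d=(\hat d^+,\hat d^-)=(\hat A^\sharp)^{-1}\mu$.

Suppose that $s,y\in Y_j$ and $L_i(s;y)=0$. Since $d(y)\ge0$, Lemma 2.1 gives

$$\hat A^\sharp d(y)\ge J(s)^\sharp d(y)\ge\mu\quad\text{in rows } i \text{ and } n+i. \tag{3.6}$$

For $s=y=x^*$ this holds in all rows, so $\hat d\le d(x^*)\le\lambda(\omega,\omega)$. Consequently

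$$\hat d-d(x^{(\ell_j)})\le\lambda(\omega,\omega).$$

Next, let $y=y^k(z)$ be a local correction in a Newton step $\ell\ge\ell_j$. Suppose that $\hat d-d(z)\le(v,v)$ for some $v\ge0$, and put

$$u=(Q_kv,Q_kv)-\hat d+d(y).$$

Outside $S_k^\sharp$ we have $u\ge0$. On $S_k^\sharp$, (3.6) and (2.5) give

$$\hat A^\sharp u\ge(\hat BQ_kv,\hat BQ_kv)\ge(BQ_kv,BQ_kv)=0 .$$

By the comparison principle, $u\ge0$. That is, $\hat d-d(y)\le(Q_kv,Q_kv)$.

These bounds are preserved by the convex combinations (2.2). Hence both halves of $\hat d-d$ are bounded above by the corresponding vectors of the Schwarz iteration for $Bv=0$, started at $\lambda\omega$. This remains true from one Newton step to the next, because each step starts at the result of the previous one.

After $N$ sweeps the bound is at most $\gamma^N\lambda(\omega,\omega)$. By (2.5), it holds for all later local corrections and stage results as well. Since also $\hat d\le d(x^*)$, we obtain $d\ge\hat d-\gamma^N\lambda(\omega,\omega)$ on $Y_{j+1}$. Therefore

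$$h(Y_{j+1})\le h-(\hat d^++\hat d^-)+2\gamma^N\lambda\omega .$$

Finally, adding the two halves of $\hat A^\sharp\hat d=\mu$ and using (3.1) gives $\hat B(\hat d^++\hat d^-)\ge Bh$. Thus

$$h(Y_{j+1})\le(I-\hat B^{-1}B)h+2\gamma^N\lambda\omega,$$

which proves (3.5). $\square$

## 4. Maps Satisfying the Comparison Condition

We verify (C) in three settings. The first relates Theorem 3.4 to Theorem 1.1.

### 4.1. Local Convergence

**Proposition 4.1.** *Let $F$ be differentiable near a zero $x^*$. Let $J=F'$ be continuous at $x^*$, and let $F'(x^*)$ be an $H_+$-matrix. Then (C) holds on a box $D$ centered at $x^*$, and $D_0\subseteq D$ for all $x^{(0)}$ close enough to $x^*$.*

*Proof.* Let $U$ be the matrix of ones. Choose $\eta>0$ so that $B=\langle F'(x^*)\rangle-3\eta U$ is a nonsingular $M$-matrix. Choose $D$ so that $|F'(x)-F'(x^*)|\le\eta U$ on $D$. By the mean value theorem, for some $\zeta\in X$ the left side of (1.4) equals

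$$F_i'(s)(y-s)+F_i'(\zeta)(s-t)+F_i'(t)(t-z).$$

This is at least $\big(F'(x^*)(y-z)-3\eta Uh(X)\big)_i\ge(Bh(X))_i$. Finally, $r\to0$ as $x^{(0)}\to x^*$. $\square$

**Remark 4.2.** For exact local solvers, the estimate (1.3) is retained in this setting. Suppose that $F'$ is Lipschitz continuous at $x^*$. Put $e^{(\ell)}=x^{(\ell)}-x^*$, let $J=F'(x^{(\ell)})$, and let $T$ be the matrix of one sweep for $J$. Ostrowski's inequality for $H$-matrices gives $|J^{-1}|\le B^{-1}$ and $|J_k^{-1}|\le B_k^{-1}$, and hence $|T|\le T_B$. The identity

$$e^{(\ell+1)}=T^{m_\ell}e^{(\ell)}+(I-T^{m_\ell})J^{-1}\big(Je^{(\ell)}-F(x^{(\ell)})\big)$$

then yields, for a constant $K$,

$$\|e^{(\ell+1)}\|_\omega\le\gamma^{m_\ell}\|e^{(\ell)}\|_\omega+K\|e^{(\ell)}\|_\omega^2 .$$

Let $m$ be as in Theorem 1.1, let $\gamma<c<1$, and suppose that $K\|e^{(0)}\|_\omega\le(c-\gamma)c^{m-1}$. If (1.3) holds before step $\ell$, then $K\|e^{(\ell)}\|_\omega\le(c-\gamma)c^{m_\ell-1}\le c^{m_\ell}-\gamma^{m_\ell}$. So (1.3) holds at step $\ell$ too.

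### 4.2. Convex and Concave Components

In the next result, convex and concave components may occur in the same system.

**Theorem 4.3.** *Let each $F_i:\mathbb R^n\to\mathbb R$ be convex or concave. Let the row $J_i(x)$ be a subgradient or a supergradient of $F_i$ at $x$, respectively. Suppose that there is a nonsingular $M$-matrix $B$ with $J_{ii}(x)\ge B_{ii}$ and $|J_{ij}(x)|\le-B_{ij}$ for all $x$ and all $j\ne i$. Suppose also that no off-diagonal entry of $J$ takes both signs. Then (C) holds on $\mathbb R^n$. Hence the four Newton Schwarz methods with exact local solvers converge for all $x^{(0)}$ and all $\{m_\ell\}$.*

*Proof.* If $F_i$ is convex, then $L_i(t;z)\le F_i(z)$ and $F_i(s)-F_i(z)\ge J_i(z)(s-z)$. So the left side of (1.4) is at least

$$J_i(s)(y-s)+J_i(z)(s-z).$$

If $F_i$ is concave, then $L_i(s;y)\ge F_i(y)$ and $F_i(y)-F_i(t)\ge J_i(y)(y-t)$. So the left side is at least

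$$J_i(y)(y-t)+J_i(t)(t-z).$$

In both cases the lower bound has the form $\sum_j[g_j(y_j-u_j)+g_j'(u_j-z_j)]$, where $u\in X$ and $g,g'$ are values of $J_i$. Write $h=h(X)$.

For $j=i$, the two differences are nonnegative and add up to $h_i$. This term is therefore at least $B_{ii}h_i$.

For $j\ne i$, both $g_j$ and $g_j'$ lie between $0$ and a number $a=\pm B_{ij}$. The term is linear in $(g_j,g_j')$, so it suffices to consider $g_j,g_j'\in\{0,a\}$. It then equals $a$ times one of $0$, $y_j-u_j$, $u_j-z_j$, and $y_j-z_j$. Each of these products is at least $B_{ij}h_j$. Summing over $j$ gives (1.4). $\square$

### 4.3. Almost Linear Systems

Let

$$F(x)=Ax+\big(\varphi_i(x_i)\big)_{i=1}^n-b,\qquad J(x)=A+\operatorname{diag}\big(\psi_i(x_i)\big).$$

Here each $\varphi_i:\mathbb R\to\mathbb R$ is nondecreasing. Its slope function $\psi_i\ge0$ is bounded on bounded sets. For Newton's method in the smooth case, $\psi_i=\varphi_i'$. Consider the inequality

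$$\frac{\varphi_i(t)-\varphi_i(s)}{t-s}\le\psi_i(s)+\psi_i(t)\qquad\text{for all real } s<t. \tag{4.1}$$

Conditions of this kind, and their relation to cycles of length two, come from the scalar theory [11], [19]. In particular, (4.1) is an averaged form of Kahan's "sum-topped" property of the derivative [12]. The new assertion below is that this scalar condition controls the coupled system and all of its Schwarz iterations.

**Theorem 4.4.** *For given $\varphi_i$ and $\psi_i$, and exact local solvers, the following statements are equivalent.*

- *(a) Inequality (4.1) holds for every $i$.*
- *(b) For every $H_+$-matrix $A$ and every $b$, the map $F$ has a unique zero. All four Newton Schwarz methods converge to it, for every decomposition, every $\{m_\ell\}$, and every $x^{(0)}$.*
- *(c) For some decomposition, some $\{m_\ell\}$, and one of RAS, MS, and RMS, the iterates converge for every diagonal $A$ with positive diagonal, every $b$, and every $x^{(0)}$.*
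- *(d) For every $i$, every $a>0$, and every $c\in\mathbb R$, the scalar Newton iteration for $a\xi+\varphi_i(\xi)=c$, with slope $a+\psi_i$, has no cycle of length two.*

*If they hold and $A$ is an $H_+$-matrix, then (C) holds on $\mathbb R^n$ with $B=\langle A\rangle$.*

*Proof.* (a) ⇒ (b). The left side of (1.4) is the sum of $(A(y-z))_i$ and

$$\varphi_i(s_i)-\varphi_i(t_i)+\psi_i(s_i)(\beta_i-s_i)+\psi_i(t_i)(t_i-\alpha_i). \tag{4.2}$$

The first summand is at least $(\langle A\rangle h(X))_i$. If $s_i\ge t_i$, then (4.2) is nonnegative by monotonicity. If $s_i<t_i$, then both $\beta_i-s_i$ and $t_i-\alpha_i$ are at least $t_i-s_i$, and (4.2) is nonnegative by (4.1). Thus (C) holds with $B=\langle A\rangle$, and Theorem 3.4 applies.

(b) ⇒ (c) is immediate.

(c) ⇒ (d). For diagonal $A$, one sweep of RAS, MS, or RMS solves (1.2) exactly. Each component then follows the scalar Newton iteration, so a cycle would contradict (c).

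(d) ⇒ (a). Suppose that (4.1) fails for some $i$ and $s<t$. Put

$$a=\frac{\varphi_i(t)-\varphi_i(s)}{t-s}-\psi_i(s)-\psi_i(t)>0,\qquad c=at+\varphi_i(s)+\psi_i(s)(t-s).$$

The definition of $c$ says that the Newton step from $s$ leads to $t$. By the definition of $a$, we also have $c=as+\varphi_i(t)+\psi_i(t)(s-t)$. So the step from $t$ leads to $s$, contradicting (d). $\square$

**Remark 4.5.** Let $\varphi_i$ be nondecreasing and continuously differentiable, with $\psi_i=\varphi_i'$. By the mean value theorem, (4.1) holds if $\varphi_i'$ is monotone, if it first decreases and then increases, or if $\sup\varphi_i'\le2\inf\varphi_i'$. The inequality is preserved under translations and nonnegative linear combinations. Thus it allows infinitely many inflection points, as in $e^\xi+3\xi+\sin\xi$.

Suppose instead that (4.1) holds only after a constant $\sigma_i\ge0$ is added to its right side. Replace $\varphi_i(\xi)$ by $\varphi_i(\xi)+\sigma_i\xi$, $\psi_i$ by $\psi_i+\sigma_i$, and $A$ by $A-\operatorname{diag}(\sigma_i)$. This restores (4.1) and leaves $F$ and $J$ unchanged. Global convergence therefore holds whenever $A-\operatorname{diag}(\sigma_i)$ is an $H_+$-matrix.

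## 5. Examples

We first evaluate the constants of Theorem 3.5 for a model problem, and then discuss the limits of the theory.

**Example 5.1.** Consider $-\Delta u+\varphi(u)=f$ on the unit cube, with zero Dirichlet data. Let $\varphi$ be nondecreasing and continuously differentiable, and let it satisfy (4.1) with $\psi=\varphi'$. Assume that $|f-\varphi(0)|\le c$. Let $A=B$ be the seven-point discretization of $-\Delta$ on a uniform grid.

We apply Newton RAS with exact local solvers and $x^{(0)}=0$. Assume that $S_k$ contains every interior grid point at Euclidean distance less than $\delta$ from $S_{k,0}$, where $0<\delta\le1$.

Let $\omega$ take the value $1+\zeta_1(1-\zeta_1)/2$ at the grid point $\zeta$. Componentwise, $1\le\omega\le9/8$ and $A\omega\ge1$, so $r\le c\,\omega$. Put

$$K=\max_{|\xi|\le9c/8}\varphi'(\xi),\qquad G=1+\tfrac98K .$$

The matrix $\hat A=A+KI$ satisfies (3.4), and $\hat A\omega\le GA\omega$. Hence $1-\kappa\ge1/G$.

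To bound $\gamma$, fix $\zeta^0\in S_{k,0}$. Let $g=\omega-Q_k\omega$, extended to the boundary of the cube by the formula for $\omega$. Let $v(\zeta)=(\delta^2-\|\zeta-\zeta^0\|_2^2)/6$. The discrete negative Laplacians of $g$ and $v$ both equal $1$ on $S_k$. At all other grid points, including those on the boundary, $g\ge v$. The comparison principle gives $g(\zeta^0)\ge\delta^2/6$, and so $\gamma\le1-4\delta^2/27$.

We may therefore take $N=\lceil 27\log(4G)/(4\delta^2)\rceil$ and $\ell_j=jN$ in Theorem 3.5. For every sequence $\{m_\ell\}$,

$$\|x^{(\ell)}-x^*\|_\infty\le\frac{9c}{8}\Big(1-\frac1{2G}\Big)^{\lfloor\ell/N\rfloor}.$$

This bound does not depend on the mesh size. It requires no smallness of the data, and it holds even with one sweep per Newton step.

**Example 5.2.** Convexity and pointwise $M$-matrix Jacobians do not suffice for global convergence. Let

$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad u=Ax,\qquad F_i(x)=e^{u_i}-1 .$$

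Then $F$ is convex, and $F'(x)=\operatorname{diag}(e^{u_i})A$ is a nonsingular $M$-matrix for all $x$. Apply Newton RAS with $S_1=\{1\}$, $S_2=\{2\}$, and $m_\ell=1$. With $g(\xi)=1-e^{-\xi}$, one step gives

$$u_1'=u_1-g(u_1)+\tfrac12g(u_2),\qquad u_2'=u_2-g(u_2)+\tfrac12g(u_1).$$

Suppose that $u_2=-R$ with $R\ge10$, and that $0\le u_1\le3R$. Then

$$R':=-u_1'\ge\tfrac12(e^R-1)-3R\ge\tfrac13e^R\ge2R,\qquad 0\le u_2'\le e^R\le3R'.$$

The same situation recurs with the components interchanged, so the iterates are unbounded. The common bound $B$ in Theorem 4.3 therefore cannot be omitted.

We note finally that "$H_+$-matrix" cannot be replaced by "symmetric positive definite matrix" in Theorem 4.4(b). The function $\varphi_i(\xi)=\max(\xi,0)$, with $\psi_i$ the indicator of $\xi>0$, satisfies (4.1). Yet [1, Example 1] gives a symmetric positive definite matrix of order three for which Newton's method cycles. This is the case $p=1$, $\theta=1$ of our methods.

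## 6. Conclusions

Under condition (C), the local $M$-matrix theorem of [2] becomes a semilocal theorem with explicit error bounds, and a global one when (C) holds on $\mathbb R^n$. The result covers nonsmooth maps, $H_+$-matrix Jacobians, and arbitrary numbers of inner sweeps. In the $M$-matrix case it also covers inexact local solvers satisfying (2.3) uniformly. For almost linear systems with nondecreasing nonlinearities, a scalar Newton cycle of length two is the only obstruction to global convergence for all $H_+$-matrices and right-hand sides. We have not treated Krylov acceleration, and for general symmetric positive definite Jacobians the theory of [2] remains local.
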